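# What the More Robust Doubly Robust Estimator Learns: Discount Reflection and a Sharp Sample-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model learned by the more robust doubly robust (MRDR) estimator of Farajtabar et al. (2018), which fits an action-value function by minimizing the variance of doubly robust (DR) off-policy evaluation. Its known optimality guarantees keep the horizon $T$ fixed. We ask what it learns when $T$ is large, and from how many trajectories. Let $\gamma$ be the discount factor and $\lambda>1$ the growth rate of the second moment of the cumulative importance ratio. We first prove that the variance-minimizing model approximates the action-value function with the *reflected* discount factor $\min\{\gamma,1/(\gamma\lambda)\}$. The true action-value function can be worse by an arbitrarily large factor. We then prove that, under mild regularity conditions, MRDR attains the best variance in its class uniformly in $T$ if and only if $\gamma^2\lambda\le1$. Otherwise it needs $e^{(I+o(1))T}$ training trajectories for an explicit exponent $I$, typically exponentially more than accurate evaluation requires. Finally, we show that training on segments of logarithmic length removes this cost in every finite ergodic environment, for any compact model class. When $\gamma^2\lambda>1$, one long trajectory suffices. In the worst case over all environments, no learner improves on $I$.

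## 1. Introduction

In healthcare, marketing and education, a new policy must often be assessed from data logged under an old one. This is the problem of *off-policy evaluation* (OPE). When the logging probabilities are known, the DR estimator (Jiang & Li, 2016; Thomas & Brunskill, 2016) is unbiased for every action-value model, even if the state is only partially observed. The model affects only its variance.

Two ways of learning this model are in use. **1) Regression** fits the action-value function of the evaluation policy and ignores how the fit will be used. **2) Variance minimization**, brought to reinforcement learning (RL) as MRDR by Farajtabar et al. (2018), minimizes an unbiased estimate of the DR variance. MRDR is usually understood as a safeguard against misspecification, which aims at the same function as regression but weights the errors better.

In this paper, we ask *which function the MRDR loss fits at long horizons, and how much data the fit takes*. We first show that the target is not always the value function of the given problem. Once $\gamma$ exceeds $\lambda^{-1/2}$, the discount factor of the target is reflected back below this level, so a more far-sighted problem has a more myopic optimal model (Theorem 1). We then find the exact exponential sample size at which MRDR reaches its target (Theorem 2). Next, we show that training on short segments makes it optimal uniformly in the horizon (Theorem 3). Finally, we prove that no such guarantee can hold uniformly over environments (Theorem 4).

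## 2. Preliminaries

### 2.1. Markov Decision Processes

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, transition kernel $P$, initial distribution $P_0$, and discount factor $\gamma\in(0,1]$. The reward $r_t\in[-1,1]$ is drawn from $P_r(x_t,a_t)$, independently of the next state. The behavior and evaluation policies $\pi_b$ and $\pi_e$ are known, and $\pi_b>0$. Unless stated otherwise, expectations are under $\pi_b$.

Let $\bar r_j(x,a)$ be the mean of $r_j$ when we start at $(x,a)$ and then follow $\pi_e$. We write
$$Q_k=\sum_{j<k}\gamma^j\bar r_j,\qquad V_k(x)=\sum_a\pi_e(a|x)Q_k(x,a),\qquad Q^{\gamma'}=\sum_{j\ge0}(\gamma')^j\bar r_j\quad(\gamma'<1).$$
The importance ratio is $\omega=\pi_e/\pi_b$, with maximum $\bar\omega$. We set $\omega_t=\omega(x_t,a_t)$ and
$$W_t=\gamma^t\omega_0\cdots\omega_{t-1},\qquad Z_T=\sum_{t<T}\mathbb EW_t^2 .$$

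The following assumption is in force everywhere except in Theorem 4.

**Assumption 1 (Ergodicity and Noise).** *The state chain of $\pi_e$ is irreducible and aperiodic, $\pi_e\neq\pi_b$, and every $P_r(x,a)$ has variance at least $\sigma^2>0$.*

For $\alpha>0$, define the primitive matrix
$$K_\alpha(x,x')=\sum_a\pi_b(a|x)\,\omega(x,a)^\alpha P(x'|x,a),$$
and let $e^{\Lambda(\alpha)}$ be its Perron root. The function $\Lambda$ is analytic and convex, and $\Lambda(1)=0$. Let $\nu$ be the left Perron vector of $K_2$, normalized to be a distribution. Our results involve the numbers
$$\lambda=e^{\Lambda(2)},\qquad q=\gamma^2\lambda,\qquad I=2\Lambda'(2)-\Lambda(2).$$
The row sums of $K_2$ are at least one and not all equal to one, so $\lambda>1$. In the same way, $\Lambda(\alpha)<0$ for $0<\alpha<1$.

### 2.2. Off-policy Evaluation Problem

The goal is to estimate $\rho=\mathbb EV_T(x_0)$ from independent $T$-step trajectories of $\pi_b$. For a model $f:\mathcal X\times\mathcal A\to\mathbb R$, let
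$$z_f(x,a)=\omega(x,a)f(x,a)-\sum_{a'}\pi_e(a'|x)f(x,a').$$
The DR estimator averages
$$D_T(f)=\sum_{t<T}W_t\big(\omega_tr_t-z_f(x_t,a_t)\big)$$
over the trajectories. We denote the variance of $D_T(f)$ by $\mathcal V_T(f)$. The choice $f=0$ gives step-wise importance sampling (IS).

A *model class* is a family $\{f_\beta:\beta\in B\}$ with $B\subset\mathbb R^d$ compact and $f_\beta$ continuous in $\beta$. It may be nonlinear and misspecified. We measure a parameter by its *relative excess variance*
$$\mathcal E_T(\beta)=\frac{\mathcal V_T(f_\beta)}{\min_{\beta'\in B}\mathcal V_T(f_{\beta'})}-1 .$$
If $\hat\beta$ is learned from separate data, the resulting DR estimator is unbiased. Its mean squared error (MSE) is $1+\mathbb E\mathcal E_T(\hat\beta)$ times that of the best model in the class.

Positive constants $C,c,\eta$ may depend on the MDP, the policies, the model class and a fixed slack $\delta$. They never depend on $T$ or on the number $n$ of training trajectories.

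## 3. Existing Approaches to Learning the Model

### 3.1. Regression

The direct method of Farajtabar et al. (2018) regresses importance-weighted returns on $f_\beta$ under the discounted occupancy of $\pi_e$. For $\gamma<1$, its target converges to $Q^\gamma$ as $T\to\infty$. Lowering the discount factor is a known way to regularize value estimates when data are scarce (Jiang et al., 2015; Amit et al., 2020). The lower discount factor that we find has a different cause, and it remains optimal with unlimited data.

### 3.2. Variance Minimization

Define $\langle f,g\rangle_x=\mathbb E_{a\sim\pi_b}[z_f(x,a)z_g(x,a)]$, with seminorm $\|\cdot\|_x$. For a distribution $\mu$ on states, let $\|f\|_\mu^2=\sum_x\mu(x)\|f\|_x^2$. In the notation of Farajtabar et al. (2018), $\|f\|_x^2$ is the quadratic form of $\Omega_{\pi_b}(x)$ at the vector $(\pi_e(a|x)f(x,a))_a$. Up to terms free of $f$, their loss on one trajectory is
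$$\ell_T(f)=\sum_{t<T}W_t^2\omega_t\|f\|_{x_t}^2-2\sum_{t\le s<T}W_tW_s\,z_f(x_t,a_t)\,\omega_sr_s. \tag{1}$$
Let $J_{n,T}$ be the average of $\ell_T$ over $n$ trajectories. MRDR returns any (measurably chosen) minimizer $\hat\beta_{n,T}$ of $J_{n,T}(f_\beta)$ over $B$.

**Lemma 1** (Jiang & Li, 2016; Farajtabar et al., 2018). *In any finite MDP, $\mathbb ED_T(f)=\rho$ and*
$$\mathcal V_T(f)=\mathbb V\big(V_T(x_0)\big)+\sum_{t<T}\mathbb E\Big[W_t^2\big(\|f-Q_{T-t}\|_{x_t}^2+\sigma_{T-t}^2(x_t)\big)\Big], \tag{2}$$
*where $\sigma_k^2(x)=\mathbb E_{a\sim\pi_b}\big[\omega(x,a)^2\,\mathbb V(r+\gamma V_{k-1}(x')\mid x,a)\big]$. Moreover, $J_T(f):=\mathbb E\ell_T(f)=\mathcal V_T(f)-\mathcal V_T(0)$.*

*Proof.* See Appendix A. ∎

Variance minimization goes back to Rubin & van der Laan (2008) and Cao et al. (2009). Kallus & Uehara (2019) proved that it attains the best asymptotic variance in the class, and enlarged the class so as to dominate self-normalized IS. Later variants handle multiple logging policies (Kallus et al., 2021) and differences of policy values (Jeunen, 2026). These results concern bandits or a fixed horizon.

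### 3.3. Importance Sampling at Long Horizons

The exponential growth of the IS variance for Markov chains is classical (Glynn, 1994). Liu et al. (2020) give sufficient conditions for step-wise IS to have exponential or polynomial variance. Neither work studies a learned model.

Chatterjee & Diaconis (2018) show that IS needs roughly $e^{\mathrm{KL}}$ samples. Applied to estimating the second moment of the cumulative ratio, their result gives the exponent $I$. This does not yield a lower bound for MRDR, because a loss of the wrong magnitude can still have the right minimizer. Our lower bound shows that one reward can move the minimizer. It builds on the fact that sums of random exponentials can be dominated by their largest terms (Kesten, 1973; Ben Arous et al., 2005).

Hu & Wager (2023) use ratios over windows of logarithmic length to estimate a long-run average reward, at the price of some bias. We borrow this window length for *training*, where it introduces no bias into the estimate of $\rho$.

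## 4. MRDR at Long Horizons

### 4.1. The Reflected Discount Factor

We begin with an exact identity for one initial distribution.

**Proposition 1.** *Let $P_0=\nu$ and $\zeta=\log(\gamma\sqrt\lambda)$. For every $T$ and $f$,*
$$\frac{J_T(f)}{Z_T}=\|f-\bar Q\|_\nu^2-\|\bar Q\|_\nu^2,\qquad \bar Q=\sum_{j<T}\lambda^{-j/2}\,\frac{\sinh((T-j)\zeta)}{\sinh(T\zeta)}\,\bar r_j,$$
*where the fraction is $1-j/T$ if $\zeta=0$. Consequently, for $\gamma\in[1/\lambda,1]$, the discount factors $\gamma$ and $1/(\gamma\lambda)$ have the same variance-minimizing models, in every class and at every horizon.*

*Proof.* See Appendix B. ∎

At long horizons the reflection occurs for every $P_0$. Define
$$\gamma_*=\min\Big\{\gamma,\frac1{\gamma\lambda}\Big\}\le\lambda^{-1/2}<1 .$$
Let $\mu=\nu$ if $q\ge1$, and let $\mu(x)\propto\sum_{t\geq0}\mathbb E[W_t^2\mathbf 1\{x_t=x\}]$ if $q<1$.

**Theorem 1.** *There are $v\ge\sigma^2$ and $\theta\in(0,1)$ such that, uniformly over $f$ in any bounded set,*
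$$\frac{\mathcal V_T(f)}{Z_T}=v+\|f-Q^{\gamma_*}\|_\mu^2+O(\varepsilon_T),$$
*where $\varepsilon_T=\theta^T$ if $q\ne1$ and $\varepsilon_T=1/T$ if $q=1$. For $q\ge1$, neither $v$ nor the error bound depends on $P_0$.*

*Proof.* See Appendix B. ∎

Thus, in the limit, variance minimization projects $Q^{\gamma_*}$ onto the model class. When $q>1$, the terms of (2) grow geometrically in $t$, so most of the variance comes from the last steps. A fraction $q^{-j}$ of the weight lies on steps followed by at least $j$ further rewards. This turns the discount $\gamma^j$ into $(\gamma/q)^j=\gamma_*^j$.

The effect can be large even though $\|Q_T-Q^\gamma\|_\infty$ is exponentially small.

**Corollary 1.** *Suppose that the long-run average reward of $\pi_e$ is nonzero. As $\gamma\uparrow1$, both*
$$\lim_{T\to\infty}\frac{\mathcal V_T(Q^\gamma)}{\mathcal V_T(Q^{\gamma_*})}\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\mathcal V_T(Q^\gamma)}{\mathcal V_T(0)}$$
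*are of order $(1-\gamma)^{-2}$.*

*Proof.* See Appendix B. ∎

So variance minimization can improve on regression without bound even for a tabular model. DR with the true $Q^\gamma$ can also be arbitrarily worse than IS.

### 4.2. The Sample Size of MRDR

Our lower bound needs a condition that excludes classes in which there is nothing to learn.

**Assumption 2 (Regular Optimum).** *The function $\beta\mapsto\|f_\beta-Q^{\gamma_*}\|_\mu$ has a unique minimizer $\beta_\infty$, which lies in the interior of $B$. The model is continuously differentiable near $\beta_\infty$, and one of its partial derivatives $\dot f$ at $\beta_\infty$ has $\|\dot f\|_\mu>0$.*

This holds for every linear model whose features have a nonsingular Gram matrix for $\|\cdot\|_\mu$, provided $B$ is a large enough ball.

**Theorem 2.** *Fix $\delta>0$.*

*(a) If $q\le1$, then $\sup_T\mathbb E\mathcal E_T(\hat\beta_{n,T})\to0$ as $n\to\infty$.*

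*(b) If $q>1$ and $n\ge e^{(I+\delta)T}$, then $\mathbb E\mathcal E_T(\hat\beta_{n,T})\le Ce^{-cT}$.*

*(c) If $q>1$ and Assumption 2 holds, then for all large $T$ and every $1\le n\le e^{(I-\delta)T}$,*
$$\mathbb P\big(\mathcal E_T(\hat\beta_{n,T})\ge c\big)\ge c .$$

*Proof.* See Appendix C. ∎

When $q>1$, Theorem 1 shows that DR has small MSE once the number of evaluation trajectories is large compared with $q^T$. Convexity and $\Lambda(1)=0$ give
$$\log q\le\log\lambda\le I .$$
The first inequality is strict if $\gamma<1$, and the second is strict unless $\Lambda$ is affine. In either case there is an exponentially wide range of sample sizes in which DR is already accurate but MRDR misses the best variance.

### 4.3. Short MRDR

By Theorem 1, the normalized objective stabilizes as the horizon grows. We may therefore train at a horizon where the loss can be estimated, and use the model at horizon $T$. For $N\ge2$, let
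$$L(N)=\min\Big\{T,\Big\lceil\frac{\log N}{4\log\bar\omega}\Big\rceil\Big\}.$$
We consider two variants. **1) Prefix training** minimizes the average of $\ell_L$ over the first $L=L(n)$ steps of each trajectory. **2) Block training** cuts each trajectory into $\lfloor T/L\rfloor$ blocks of length $L=L(nT)$ and minimizes the average of $\ell_L$, treating each block as a trajectory. Neither variant needs to know $\lambda$ or $\nu$. Evaluation still uses $D_T$ on separate data, so it remains unbiased.

**Theorem 3.** *For every model class, the following hold.*

*(a) For all $n\ge2$ and all $T$, prefix training has $\mathbb E\mathcal E_T\le Cn^{-\eta}$ if $q\neq1$, and $\mathbb E\mathcal E_T\le C/\log n$ if $q=1$.*

*(b) If $q>1$, block training has $\mathbb E\mathcal E_T\le C(nT)^{-\eta}$ whenever $nT\ge2$.*

*Proof.* See Appendix D. ∎

Part (a) makes the best-in-class guarantee of Section 3.2 uniform in the horizon, which Theorem 2(c) rules out for MRDR itself. Part (b) achieves with one trajectory what MRDR cannot achieve with $e^{(I-\delta)T}$.

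### 4.4. Other Properties

**Worst-Case Optimality.** The constants in Theorem 3 must depend on the environment. Let $\pi_b\ne\pi_e$ be action distributions used in every state. Then $\Lambda(\alpha)=\log\mathbb E\omega^\alpha$ for any dynamics, and
$$I=\mathrm{KL}(\tilde\pi\,\|\,\pi_b),\qquad\tilde\pi=\frac{\pi_e^2}{\lambda\pi_b}.$$

**Theorem 4.** *For such policies, let $q>1$ and $\delta>0$, and take the constant models $f_\beta\equiv\beta\in[-1,1]$. Let $\mathcal M$ be the set of all finite MDPs with reward variances at least $1/2$. If $n\ge e^{(I+\delta)T}$, MRDR has $\sup_{\mathcal M}\mathbb E\mathcal E_T\le Ce^{-cT}$. If $n\le e^{(I-\delta)T}$ and $T$ is large, every learner has $\sup_{\mathcal M}\mathbb E\mathcal E_T\ge c$. The constants depend only on the policies, $\gamma$ and $\delta$.*

*Proof.* See Appendix E. ∎

**Partial Observability.** The loss (1) uses a state only through $\pi_b(\cdot|x)$, $\pi_e(\cdot|x)$ and $f_\beta(x,\cdot)$. Theorems 1–3 therefore hold when these depend only on an observed part of $x$.

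**Time-Dependent Models.** The reflection concerns models that do not take time as an input, as in the definition of MRDR. Without this restriction, (2) is minimized by using $Q_{T-t}$ at step $t$. Theorem 3(b) still holds for uniformly bounded models that depend on the number of remaining steps (see Appendix D).

**Scope.** When $q>1$, every bounded model leaves a variance of order $q^T$, and our results concern the factor in front of it. Estimators based on marginal state ratios can avoid this growth (Liu et al., 2018; Kallus & Uehara, 2022), but they rely on an observed Markov state.

## 5. Examples

Table 1 evaluates our formulas for two pairs of state-independent policies with $\gamma=1$. No simulation is involved. The first row uses the nominal action probabilities and the horizon of the Cart Pole experiment of Farajtabar et al. (2018). The second uses the ten off-policy decisions of their ModelWin experiment.

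*Table 1. Reflected discount factors and exponential scales.*

| $\pi_e$ | $\pi_b$ | $T$ | $\lambda$ | $\gamma_*$ | $q^T$ | $e^{IT}$ |
|---|---|---|---|---|---|---|
| (0.9, 0.1) | (0.8, 0.2) | 250 | 1.0625 | 0.941 | $3.8\times10^6$ | $5.1\times10^{10}$ |
| (0.73, 0.27) | (0.27, 0.73) | 10 | 2.074 | 0.482 | $1.5\times10^3$ | $4.4\times10^4$ |

With one state and mean reward $\bar r$ for both actions, Proposition 1 gives the optimal model $\bar r\sum_{k=1}^T(\lambda^k-1)/(\lambda^T-1)$. In the first row this is about $17\bar r$, whereas the value of the policy is $250\bar r$.

In the ModelWin experiment, MRDR was trained on 64 trajectories and lost to IS at four of five sample sizes. This is in line with the second row. The comparison is only suggestive, since neither benchmark satisfies Assumption 1 and Theorem 2 is asymptotic.

## 6. Conclusions

We showed that $\gamma^2\lambda$ determines both what MRDR learns and how much data it needs. When this number exceeds one, the target is the action-value function with discount factor $1/(\gamma\lambda)$, and MRDR needs $e^{(I+o(1))T}$ trajectories to reach it. Training on short segments reaches it uniformly in the horizon.

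Open problems include **1)** the best exponent $\eta$ in Theorem 3, **2)** the limit law of the MRDR model below the threshold, and **3)** the corresponding results for weighted DR and for an unknown behavior policy.

## A. Proofs of Section 3.2

Since $W_{t+1}=\gamma\omega_tW_t$ and $V_0=0$, telescoping gives
$$D_T(f)=V_T(x_0)+\sum_{t<T}W_t\Big[z_{Q_{T-t}-f}(x_t,a_t)+\omega_t\big(r_t+\gamma V_{T-t-1}(x_{t+1})-Q_{T-t}(x_t,a_t)\big)\Big].$$
The first term in brackets is centered given the history up to $x_t$. The second is centered given the history up to $a_t$. Unbiasedness and (2) follow from the orthogonality of martingale differences.

Given the history up to $a_t$, the mean of $\sum_{t\le s<T}W_s\omega_sr_s$ is $W_t\omega_tQ_{T-t}(x_t,a_t)$. Also $\mathbb E_{a\sim\pi_b}\omega=1$ and $\mathbb E_{a\sim\pi_b}[z_f\,\omega g]=\langle f,g\rangle_x$. Hence
$$J_T(f)=\sum_{t<T}\mathbb E\Big[W_t^2\big(\|f\|_{x_t}^2-2\langle f,Q_{T-t}\rangle_{x_t}\big)\Big]=\mathcal V_T(f)-\mathcal V_T(0). \tag{3}$$
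This proves Lemma 1. ∎

## B. Proofs of Section 4.1

Let $\psi(\alpha)=\alpha\log\gamma+\Lambda(\alpha)$. Then $q=e^{\psi(2)}$, $I=2\psi'(2)-\psi(2)$, and $\psi<0$ on $(0,1)$. From any initial state $x$, we have $\mathbb E_x[W_t^\alpha g(x_t)]=\gamma^{\alpha t}K_\alpha^tg(x)$. Let $h_\alpha>0$ be the right Perron vector of $K_\alpha$, chosen continuously in $\alpha$ with $\nu(h_2)=1$. By the Perron–Frobenius theorem, for some $\theta_0<1$,
$$\mathbb E_xW_t^\alpha\asymp e^{t\psi(\alpha)},\qquad \mathbb E_x[W_t^2g(x_t)]=q^t\big(h_2(x)\nu(g)+O(\theta_0^t\|g\|_\infty)\big). \tag{4}$$

### B.1. Proof of Proposition 1

If $P_0=\nu$, then $\mathbb E[W_t^2g(x_t)]=q^t\nu(g)$ exactly. So (3) gives the stated identity with
$$\bar Q=\frac1{Z_T}\sum_{t<T}q^tQ_{T-t}=\sum_{j<T}\gamma^j\frac{Z_{T-j}}{Z_T}\bar r_j .$$
Now substitute $Z_k=q^{(k-1)/2}\sinh(k\zeta)/\sinh\zeta$ and $\gamma q^{-1/2}=\lambda^{-1/2}$. Replacing $\gamma$ by $1/(\gamma\lambda)$ changes $\zeta$ to $-\zeta$, which leaves $\bar Q$ unchanged. ∎

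### B.2. Proof of Theorem 1

Put $g_k(x)=\|f-Q_k\|_x^2+\sigma_k^2(x)$. Then $\sigma^2\le\sigma_k^2\le g_k\le Ck^2$.

**Case $q>1$.** Substituting $k=T-t$ in (2) and using (4),
$$\mathcal V_T(f)=P_0(h_2)\,q^T\sum_{k=1}^Tq^{-k}\nu(g_k)+O\big(T^3\max\{1,q\theta_0\}^T\big).$$
The same formula with $g_k\equiv1$ holds for $Z_T$, and $P_0(h_2)\ge\min h_2>0$. Let $H$ be a random variable with $\mathbb P(H=k)=(q-1)q^{-k}$ for $k\ge1$. For any $\theta\in(\max\{\theta_0,1/q\},1)$, we obtain
$$\mathcal V_T(f)/Z_T=\mathbb E\,\nu(g_H)+O(\theta^T). \tag{5}$$
Since $\mathbb P(H>j)=q^{-j}$, we have $\mathbb EQ_H=\sum_j(\gamma/q)^j\bar r_j=Q^{\gamma_*}$. The bias–variance decomposition of $\mathbb E\|f-Q_H\|_\nu^2$ proves the claim, with
$$v=\mathbb E\|Q_H-Q^{\gamma_*}\|_\nu^2+\mathbb E\,\nu(\sigma_H^2).$$

**Case $q\le1$.** Here $\gamma_*=\gamma<1$. Thus $g_k=g_\infty+O(\gamma^k)$, where $g_\infty(x)=\|f-Q^\gamma\|_x^2+\sigma_\infty^2(x)$.

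If $q=1$, then (2) and (4) give $\mathcal V_T(f)=P_0(h_2)T\nu(g_\infty)+O(1)$ and $Z_T=P_0(h_2)T+O(1)$. The claim holds with $v=\nu(\sigma_\infty^2)$.

If $q<1$, then $Z_T=Z_\infty+O(q^T)$ and
$$\mathcal V_T(f)=\mathbb V(V_\infty(x_0))+Z_\infty\,\mu(g_\infty)+O\big(T\max\{q,\gamma\}^T\big).$$
The claim holds with $v=\mu(\sigma_\infty^2)+\mathbb V(V_\infty(x_0))/Z_\infty$. ∎

### B.3. Proof of Corollary 1

As $\gamma\uparrow1$, we have $q\to\lambda>1$. Hence $\mathbb EH^2$, $v$ and $Q^{\gamma_*}$ stay bounded, and $v\geq\sigma^2$. Meanwhile $(1-\gamma)Q^\gamma$ converges to the constant function equal to the average reward. Since $\|1\|_\nu^2=\lambda-1>0$, the quantity $\|Q^\gamma-Q^{\gamma_*}\|_\nu^2$ is of order $(1-\gamma)^{-2}$. Theorem 1 gives both claims. ∎

## C. Proofs of Section 4.2

Below, $\sup$ is taken over the model class. By (2), $\mathcal V_T\ge\sigma^2Z_T$. So if $\hat\beta$ minimizes a random objective $\hat J$, then for any $A>0$, possibly random,
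$$\mathcal E_T(\hat\beta)\le\frac2{\sigma^2}\sup\Big|\frac{\hat J}A-\frac{J_T}{Z_T}\Big|. \tag{6}$$
Theorem 1 shows that $\mathcal E_T$ is bounded uniformly in $T$. It also gives
$$J_T/Z_T=F+O(\varepsilon_T),\qquad F(f)=\|f-Q^{\gamma_*}\|_\mu^2-\|Q^{\gamma_*}\|_\mu^2. \tag{7}$$

Let $S_T=\sum_{t<T}W_t$. The loss (1) is a quadratic polynomial in the finitely many values of $f$, with coefficients bounded by $CS_T^2$. For independent centered variables and $1\le p\le2$, von Bahr & Esseen (1965) show that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. We apply this to each coefficient, and then use Minkowski's inequality and (4), to obtain
$$\mathbb E\sup|J_{n,T}-J_T|\le Cn^{\frac1p-1}\big(\mathbb ES_T^{2p}\big)^{\frac1p}\le Cn^{\frac1p-1}\Big(\sum_{t<T}e^{t\psi(2p)/(2p)}\Big)^2. \tag{8}$$

### C.1. Proof of Theorem 2(a) and (b)

**Case $q<1$.** Choose $p\in(1,2]$ with $\psi(2p)<0$. The sum in (8) is bounded in $T$ and $Z_T\ge1$, so (6) gives the claim.

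**Case $q>1$.** The function $\psi(2p)-p\psi(2)$ vanishes at $p=1$ and has derivative $I$ there. Choose $p\in(1,2]$ for which it is at most $(p-1)(I+\delta/2)$. Since $\psi(2p)>0$ and $Z_T\asymp e^{T\psi(2)}$, (6) and (8) give
$$\mathbb E\mathcal E_T(\hat\beta_{n,T})\le Cn^{\frac1p-1}e^{T(\psi(2p)-p\psi(2))/p}\le Ce^{-(1-1/p)\delta T/2}.$$

**Case $q=1$.** Now $\gamma<1$ and $\psi(2p)=(p-1)I+o(p-1)$. Fix $\epsilon\in(0,1/2)$, and let $t_\pm=\lfloor(1\pm\epsilon)(\log n)/I\rfloor$ and $L=\min\{T,t_-\}$. All limits below are as $n\to\infty$, uniformly in $T$.

Choose $p\in(1,2]$ with $(1-\epsilon)\psi(2p)<(p-1)I$. Then (8) gives $\mathbb E\sup|J_{n,L}-J_L|\to0$, which settles the case $T\le t_-$.

For $T>t_-$, split $S_\infty=S_L+S'+S''$ at the times $L$ and $t_+$. Since $\mathbb EW_tW_s\le C\gamma^{s-t}$ for $t\le s$, we have $\mathbb ES_L^2\le CL$ and $\mathbb E(S')^2\le C(\epsilon L+1)$, with $C$ free of $\epsilon$. Next choose $p\in(1/2,1)$ with $(1+\epsilon)\psi(2p)<(p-1)I$. Subadditivity of $x^p$, Minkowski's inequality and (4) give
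$$\mathbb E\Big(\frac1n\sum_i(S''_i)^2\Big)^p\le n^{1-p}\,\mathbb E(S'')^{2p}\le C_p\,n^{1-p}e^{t_+\psi(2p)}\to0 .$$

We have $|\ell_T-\ell_L|\le C(S_\infty^2-S_L^2)$ and $Z_L\asymp L$. By Cauchy–Schwarz, $\sup|J_{n,T}-J_{n,L}|/Z_L$ is therefore at most the sum of two variables. One has mean at most $C\sqrt\epsilon+o(1)$, and the other tends to zero in probability.

Apply (6) with $A=Z_L$, and (7) at the horizons $L$ and $T$. As $\mathcal E_T$ is bounded, we get $\limsup_n\sup_T\mathbb E\mathcal E_T(\hat\beta_{n,T})\le C\sqrt\epsilon$. Finally, let $\epsilon\to0$. ∎

### C.2. The Largest Weight in the Sample

In this subsection $q>1$, the integer $m\ge1$ is fixed, $T$ is large, and $1\le n\le e^{(I-\delta)T}$. The first lemma locates the largest weight by the tilting method of Bahadur & Ranga Rao (1960).

**Lemma 2.** *There is a constant $\bar\alpha<2$ such that, for each such $n$ and $T$, some $y\ge0$ and $\alpha\in[1,\bar\alpha]$ satisfy*
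$$\sum_{t<T}\mathbb P\big(\log W_t-y\in[j,j+1)\big)\le\frac{Ce^{-\alpha j}}n\quad\text{for all }j\in\mathbb R, \tag{9}$$
$$\sum_{t<T-m}\mathbb P(\log W_t\ge y)\ge\frac cn. \tag{10}$$

*Proof.* The function $\psi$ is convex, with $\psi(1/2)<0$, $\psi(1)\le0$ and $\psi(2)>0$. It therefore has a root $\kappa\in[1,2)$, and $\psi'(\kappa)>0$.

For $\alpha\in[\kappa,2]$, let $\mathbb P_\alpha$ be the law under which, in state $x$, the pair $(a,x')$ has probability
$$\pi_b(a|x)\,\omega(x,a)^\alpha P(x'|x,a)\,e^{-\Lambda(\alpha)}h_\alpha(x')/h_\alpha(x).$$
Its likelihood ratio over $t$ steps is $W_t^\alpha e^{-t\psi(\alpha)}h_\alpha(x_t)/h_\alpha(x_0)$. Hence, for each fixed $b>0$ and uniformly in $\alpha$, $t$ and $w$,
$$\mathbb P\big(\log W_t\in[w,w+b)\big)\asymp e^{t\psi(\alpha)-\alpha w}\,\mathbb P_\alpha\big(\log W_t\in[w,w+b)\big). \tag{11}$$
From any state, $\mathbb P_\alpha(\log W_k\le1)\le C\,\mathbb E_\alpha W_k^{1/2-\alpha}\le Ce^{k\psi(1/2)}$, which is summable in $k$. The Markov property at the first visit to $[w,w+1)$ then gives
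$$\sum_{t\ge0}\mathbb P_\alpha\big(\log W_t\in[w,w+1)\big)\le C. \tag{12}$$

Under $\mathbb P_\alpha$, the pairs $(x_t,a_t)$ form an irreducible aperiodic chain on the support of $\pi_e$, whose transition graph does not depend on $\alpha$. We use two standard facts about finite chains. First, the additive functional $\log W_t$ has drift $\psi'(\alpha)$ and asymptotic variance $\psi''(\alpha)$. Second, this variance is zero only if $\log W_t-t\psi'(\alpha)$ is uniformly bounded along all paths of the graph.

**Degenerate case.** Suppose $\psi''$ vanishes somewhere on $[\kappa,2]$. By the second fact, $\psi$ is affine and $\log W_t=t\psi'(\kappa)+O(1)$ under $\mathbb P_\kappa$. In particular, $I=\kappa\psi'(\kappa)$. Take $\alpha=\bar\alpha=\kappa$ and $y=(\log n)/\kappa$. Then (9) follows from (11) and (12).

For (10), apply (11) with a large constant $b$ at the single time $t=\lceil y/\psi'(\kappa)+C\rceil$. This time is at most $(1-\delta/I)T+C+1$, which is less than $T-m$.

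**Nondegenerate case.** Suppose $\psi''>0$ on $[\kappa,2]$. By compactness, the chains are uniformly geometrically ergodic and their asymptotic variances are bounded below. For such a family and bounded increments, the Berry–Esseen theorem holds uniformly (Hervé et al., 2012, Theorem 2):
$$\sup_{\alpha,\,u}\Big|\mathbb P_\alpha\Big(\log W_t\le t\psi'(\alpha)+u\sqrt{t\psi''(\alpha)}\Big)-\Phi(u)\Big|\le\frac C{\sqrt t},$$
where $\Phi$ is the standard normal distribution function. It follows that, for all $t$ and $w$,
$$\mathbb P_\alpha\big(\log W_t\in[w,w+1)\big)\le C/\sqrt{t+1}. \tag{13}$$
It also follows that, for a large enough constant $b$ and all large $t$,
$$\mathbb P_\alpha\big(\log W_t\in[w,w+b)\big)\ge c/\sqrt t\qquad\text{if }|w-t\psi'(\alpha)|\le2\psi'(2)\sqrt t. \tag{14}$$

Choose $\bar\alpha\in(\kappa,2)$ with $\bar\alpha\psi'(\bar\alpha)-\psi(\bar\alpha)\ge I-\delta$. For $0\le y\le T\psi'(\bar\alpha)$, let $\alpha=\alpha(y)$ be the smallest $\alpha\ge\kappa$ with $T\psi'(\alpha)\ge y$, and put
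$$G(y)=\frac{e^{T\psi(\alpha)-\alpha y}}{1+\sqrt T\psi(\alpha)} .$$
The function $G$ is continuous. It equals $1$ at $y=0$ and is at most $e^{-(I-\delta)T}$ at the other endpoint. Fix $y$ with $G(y)=1/n$.

To prove (9), consider
$$\sum_{t<T}e^{-(T-t)\psi(\alpha)}\,\mathbb P_\alpha\big(\log W_t-y\in[j,j+1)\big).$$
By (12), this sum is at most $C$. If $\psi(\alpha)>0$, then (13) and Chebyshev's sum inequality also bound it by
$$\frac CT\sum_{k\ge1}e^{-k\psi(\alpha)}\sum_{t<T}\frac1{\sqrt{t+1}}\le\frac{2C}{\sqrt T\psi(\alpha)}.$$
So it is at most $C/(1+\sqrt T\psi(\alpha))$, and (11) gives (9).

To prove (10), let $t_y=y/\psi'(\alpha)\le T$. Either $\psi(\alpha)=0$ or $t_y=T$, so $T$ may be replaced by $t_y$ in the definition of $G(y)$. Suppose first that $t_y$ exceeds a large constant. Apply (11) and (14) at all integers $t\in[t_y-\sqrt{t_y},\,t_y-m)$. The left side of (10) is then at least
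$$\frac{c\,e^{t_y\psi(\alpha)-\alpha y}}{\sqrt{t_y}}\sum_te^{-(t_y-t)\psi(\alpha)}\ \ge\ c'\,e^{t_y\psi(\alpha)-\alpha y}\min\Big\{1,\frac1{\sqrt{t_y}\,\psi(\alpha)}\Big\}\ \ge\ c'G(y).$$
Otherwise $y$ is at most a constant $y_0$. Since $\psi'(\kappa)>0$, some fixed $t$ has $\mathbb P(\log W_t\ge y_0)>0$, and (10) holds again. ∎

**Lemma 3.** *Let $u=e^y$, and let $S^{(i)}$ be the value of $S_T$ on trajectory $i$.*

*(i) With probability at least $c$, some trajectory has $W_t\ge u$ at a time $t<T-m$.*

*(ii) For all $R\ge1$, $\ \mathbb P\big(\sum_i(S^{(i)})^2\ge R^2u^2\big)\le C/R$.*

*Proof.* **(i)** At the first time $\tau$ with $W_\tau\ge u$, we have $W_\tau\le\bar\omega u$. Given the history up to $\tau$, the expected number of times with $W_t\ge u$ is at most
$$\sum_k\max_x\mathbb P_x(W_k\ge1/\bar\omega)\le C\sum_ke^{k\psi(1/2)}<\infty .$$
So (10) gives $\mathbb P(\tau<T-m)\ge c/n$. The claim follows because the $n$ trajectories are independent.

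**(ii)** Let $Y_t=W_t/(Ru)$ and fix $p\in(\bar\alpha-1,1)$. Since $\psi(p)<0$, the conditional mean of $\sum_{s\ge t}Y_s^p$ given the history up to $x_t$ is at most $CY_t^p$. Using $\min\{Y,1\}\le Y^p$ and then (9) with $\alpha\geq1$,
$$\mathbb E\min\Big\{\frac{S_T}{Ru},1\Big\}^2\le2\sum_{t\le s<T}\mathbb E\big[\min\{Y_t,1\}Y_s^p\big]\le C\sum_{t<T}\mathbb E\big[\min\{Y_t,1\}Y_t^p\big]\le\frac C{nR}\sum_{j\in\mathbb Z}\min\{e^j,1\}e^{(p-\alpha)j}.$$
The series is bounded uniformly in $\alpha$, because $p<1\le\alpha\le\bar\alpha<1+p$. On the event in (ii), we have $\sum_i\min\{S^{(i)}/(Ru),1\}^2\ge1$. Markov's inequality completes the proof. ∎

### C.3. Proof of Theorem 2(c)

**Step 1: a large weight at an informative action.** Since $\|\dot f\|_\nu>0$, the function $z_{\dot f}(x^*,\cdot)$ is not identically zero for some state $x^*$. It has mean zero under $\pi_b$ and is constant on $\{a:\pi_e(a|x^*)=0\}$. Hence $z_{\dot f}(x^*,a^*)\ne0$ for some $a^*$ with $\omega(x^*,a^*)>0$.

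Choose $m$ with $K_1^m>0$ entrywise. From any state, with probability at least $c$, the behavior policy reaches $x^*$ in exactly $m$ steps using actions with $\omega>0$, and then takes $a^*$. Combine this with Lemma 3, taking $R$ to be a large constant. With probability at least $c$, both of the following hold:

- $\sum_i(S^{(i)})^2\le R^2u^2$.
- Some trajectory has $(x_s,a_s)=(x^*,a^*)$ and $W_s\ge cu$ at a time $1\le s<T$.

Call this event $\mathcal G$. It depends only on the states and actions.

**Step 2: one reward moves the gradient.** Let $\Gamma(\beta)$ be the partial derivative of $nJ_{n,T}(f_\beta)$ in the coordinate that defines $\dot f$. By (1), $\Gamma(\beta_\infty)$ is affine in the rewards. The coefficient of $r_s$ is $-2W_s\omega_sM_s$, where $M_s=\sum_{t\le s}W_tz_{\dot f}(x_t,a_t)$.

On the trajectory from Step 1, $|M_s-M_{s-1}|\ge cu$. Both $W_s\omega_s$ and $W_{s-1}\omega_{s-1}=W_s/\gamma$ are also at least $cu$. So the coefficient of $r_s$ or of $r_{s-1}$ is at least $cu^2$ in absolute value.

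Condition on everything except this reward. Being bounded with variance at least $\sigma^2$, it satisfies $\inf_{w\in\mathbb R}\mathbb P(|r-w|\ge c)\ge c$. Therefore, for some $c_1>0$,
$$\mathbb P\big(\mathcal G\cap\{|\Gamma(\beta_\infty)|\ge c_1u^2\}\big)\ge c. \tag{15}$$

**Step 3: no minimizer is close to $\beta_\infty$.** By (1) and continuous differentiability,
$$|\Gamma(\beta)-\Gamma(\beta_\infty)|\le\varpi(|\beta-\beta_\infty|)\sum_i(S^{(i)})^2$$
near $\beta_\infty$, for a deterministic nondecreasing function $\varpi$ with $\varpi(0+)=0$. Choose $\epsilon>0$ so that $\varpi(\epsilon)R^2<c_1$ and the $\epsilon$-ball around $\beta_\infty$ lies in the interior of $B$.

On the event in (15), $\Gamma$ has no zero in this ball. Hence $|\hat\beta_{n,T}-\beta_\infty|\ge\epsilon$. By uniqueness of $\beta_\infty$ and compactness, $F(f_\beta)$ exceeds its minimum by a positive constant outside the ball. Theorem 1 now gives $\mathcal E_T(\hat\beta_{n,T})\ge c$ for all large $T$. ∎

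## D. Proofs of Section 4.3

We have $S_L\le L\bar\omega^L$ and, by Cauchy–Schwarz, $\mathbb ES_L^2\le LZ_L$. For $L=L(N)$ and any initial distribution, it follows that
$$\mathbb ES_L^4\le L^3\bar\omega^{2L}Z_L\le CL^3\sqrt N\,Z_L. \tag{16}$$

**Proof of Theorem 3(a).** By (16), $Z_L\ge1$, and the first inequality of (8) with $p=2$,
$$\mathbb E\sup|J_{n,L}-J_L|/Z_L\le CL^{3/2}n^{-1/4}.$$
If $L=T$, then (6) completes the proof. If $L<T$, then $L\ge c\log n$, and (7) gives $\sup|J_L/Z_L-J_T/Z_T|\le C\varepsilon_L$. This is at most $Cn^{-\eta}$ for $q\neq1$ and at most $C/\log n$ for $q=1$. Apply (6) with $A=Z_L$. ∎

**Proof of Theorem 3(b).** Let $N=nT$. If $L=T$, the blocks are whole trajectories and $n=N/L$. The preceding argument then gives the bound $CL^2N^{-1/4}$.

Suppose $L<T$. There are $n'\ge N/(2L)$ blocks, which we order by trajectory and then by time. Given the earlier blocks and its own first state $x$, a block is an $L$-step trajectory started at $x$. Let $Z_L^x\asymp q^L$ be the value of $Z_L$ for this start. Theorem 1 is uniform in $P_0$, so the conditional mean of the block's loss is $Z_L^x\,(F+O(\theta^L))$, with the same $F$ for every $x$.

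Let $A\asymp q^L$ be the average of $Z_L^x$ over the blocks, and let $\hat J$ be the average loss. After we subtract conditional means, each coefficient of the block losses is a martingale difference sequence. By (16), its terms have second moments at most $CL^3\sqrt Nq^L$. Hence
$$\mathbb E\sup|\hat J/A-F|\le C\theta^L+C\sqrt{L^3\sqrt N/n'}\le C\theta^L+CL^2N^{-1/4}.$$
Since $L\asymp\log N$ and $T>L$, the claim follows from (6) and (7). ∎

**Time-dependent models.** Suppose the model is $f_{\beta,k}$ when $k$ steps remain, and is bounded uniformly in $k$. During training, count the remaining steps within each block. The derivation of (5) is unchanged with $g_k(x)=\|f_{\beta,k}-Q_k\|_x^2+\sigma_k^2(x)$. Thus (7) holds with a limit $F$ that again does not depend on $P_0$. The block loss now has $O(L)$ coefficients, which adds a factor $L$ to the stochastic error. The conclusion of Theorem 3(b) is unaffected.

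## E. Proofs of Section 4.4

**Upper bound.** The loss has two coefficients, each bounded by $CS_T^2$. The law of $(W_t)$ does not depend on the MDP, and $\mathcal V_T\ge Z_T/2$. The proof of Theorem 2(b) therefore applies uniformly over $\mathcal M$.

**Lower bound.** Let the state record all previous actions, up to time $T$. Define the event
$$\mathcal U=\Big\{\omega_0\cdots\omega_{T-2}\ge e^{(T-1)(\Lambda'(2)-\delta/4)}\Big\}.$$
Markov's inequality for the squared product gives $\mathbb P(\mathcal U)\le e^{-(T-1)(I-\delta/2)}$, so $n\mathbb P(\mathcal U)\to0$.

Consider two MDPs, labeled $+$ and $-$, with rewards in $\{-1,1\}$. All rewards have mean zero, except that on $\mathcal U$ the last reward has mean $\pm1/2$. In both MDPs, $\mathcal V_T(0)\le\mathbb ED_T(0)^2=\lambda Z_T$. By (1),
$$J_T^\pm(\beta)=(\lambda-1)Z_T\,\beta^2\mp b_T\beta,\qquad b_T=\sum_{t<T}\mathbb E\big[W_t(\omega_t-1)W_{T-1}\omega_{T-1}\mathbf 1_{\mathcal U}\big].$$

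With $k=T-1-t$, term $t$ of $b_T$ equals $q^t\gamma^k\,\mathbb E'[(\omega_t-1)\mathbf 1_{\mathcal U}]$. Under $\mathbb E'$, the first $t$ actions are drawn from $\tilde\pi$ and the others from $\pi_e$. This expectation is bounded. For fixed $k$, the law of large numbers and $\mathbb E_{\tilde\pi}\log\omega=\Lambda'(2)$ show that it tends to $\mathbb E_{\pi_e}[\omega-1]=\lambda-1$.

By dominated convergence, $b_T\sim(\lambda-1)q^T/(q-\gamma)$. Since $Z_T\sim q^T/(q-1)$, the optimal parameters for large $T$ are $\pm\beta_T$, where
$$\beta_T=\frac{b_T}{2(\lambda-1)Z_T}\to\frac{q-1}{2(q-\gamma)}\in\big(0,\tfrac12\big].$$
Moreover, $\mathcal E_T^\pm(\beta)\ge(1-1/\lambda)(\beta\mp\beta_T)^2$.

Couple the two data sets, and the learner's internal randomness, so that they agree unless some trajectory lies in $\mathcal U$. When they agree, the learner returns the same $\beta$ in both MDPs, and $\mathcal E_T^+(\beta)+\mathcal E_T^-(\beta)\ge2(1-1/\lambda)\beta_T^2$. In one of the two MDPs, the expected excess is therefore at least
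$$\big(1-n\mathbb P(\mathcal U)\big)(1-1/\lambda)\,\beta_T^2,$$
which is bounded away from zero for large $T$. This proves Theorem 4. ∎
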